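# Normal Confidence Intervals for the Return Process without Mixing or Stationarity: A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the approximate law of the return in a Markov decision process with general state and action spaces, under a policy that may change at every step. No mixing is assumed. The tails of the centred return at $x$ differ from those of a Gaussian scale mixture by at most $CK(Dh_T)^{1/3}/|x|$. Here $K$ bounds the value innovations, $h_T$ is the effective horizon, and $D$ counts the states that can be told apart after one transition. In a linear MDP of dimension $d$, we have $D\le\sqrt2\,d$. Consequently, the normal quantile may replace the Azuma and Freedman multipliers when $D$ is small compared with $\sqrt{h_T}$. A matching construction shows that the cube root is the true order of the error.

## 1 INTRODUCTION

An agent that is deployed once collects one return, and a confidence interval (CI) says how far that return can be from its mean. For Markov decision processes (MDPs), Sayedana et al. [2024] obtain such intervals in finite models, and Anonymous [2026] obtains them for continuous states and actions. Both apply concentration inequalities to the martingale of value innovations, so neither needs the state to mix. At level 95%, the leading term of the half-width in the latter work is $2.72\,\bar\sigma\sqrt{h_T}$. Here $\bar\sigma$ is the largest standard deviation of an innovation and $h_T$ is the effective horizon.

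A central limit theorem would replace 2.72 by 1.96. The available error bounds require the accumulated conditional variance to be nearly constant, which is usually deduced from mixing. Some condition is certainly needed. The state may record the return and switch off the noise when the return is extreme, and the normal interval then fails twice as often as it should.

We therefore ask what the deviation bounded by these CIs looks like when nothing is known about mixing. In particular, is 1.96 valid in a linear MDP, whose state space is infinite? Is it valid for time-dependent policies and value functions, which arise in finite-horizon problems?

The answer depends on how much information survives one transition. Time dependence makes this delicate, because a policy can use the clock as additional memory. We find exactly how large that effect can be.

**Contributions:** We approximate the centred return by a Gaussian scale mixture, with an absolute constant and uniformly over Markov policies (Theorem 1). At the scale of the CI, the error has order $(D/\sqrt{h_T})^{1/3}$. This yields normal CIs for linear MDPs and for kernels with bounded densities. We prove a lower bound of the same order (Theorem 3), so the resulting rate $h_T^{-1/6}$ cannot be replaced by the familiar $h_T^{-1/2}$. The main tool is a bound on the total absolute innovation of a time-dependent function of the state (Theorem 2).

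**Notation:** The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We define $z_\delta$ by $2\bar\Phi(z_\delta)=\delta$. The variable $Z$ is standard normal and independent of everything else. We write $\mathbb E_t$ for expectation given the states up to time $t$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 PROBLEM FORMULATION

### 2.1 DESCRIPTION OF ENVIRONMENT

Let $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ be an MDP with standard Borel state and action spaces, a fixed initial state $S_0$, and $\gamma\in(0,1]$. The horizon is $T\in\{1,2,\dots,\infty\}$, with $\gamma<1$ if $T=\infty$.

A Markov policy is a sequence of measurable maps $\pi_t:\mathcal S\to\mathcal A$. We fix one, omit it from the notation, and put

$$P_t(\cdot|s)=P(\cdot|s,\pi_t(s)),\qquad r_t(s)=r(s,\pi_t(s)),\qquad R_T=\sum_{t<T}\gamma^t r_t(S_t).$$

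**Assumption 1.** *There are measurable functions $V_t$, with $V_{t+1}$ integrable under every $P_t(\cdot|s)$, such that $V_t=r_t+\gamma P_tV_{t+1}$ for $t<T$. If $T=\infty$, then $\gamma^tV_t(S_t)\to0$ almost surely.*

The *centred return* is

$$M_T=R_T-\big(V_0(S_0)-\gamma^TV_T(S_T)\big),$$

where the last term is absent if $T=\infty$. For a stationary policy and $V_t=V^\pi$, this is the quantity bounded by Anonymous [2026]. For the finite-horizon value functions, which have $V_T=0$, it equals $R_T-\mathbb ER_T$.

### 2.2 STATISTICS OF THE VALUE FUNCTION

The value innovations are $N_{t+1}=V_{t+1}(S_{t+1})-P_tV_{t+1}(S_t)$. Summing the Bellman equations along the trajectory gives

$$M_T=\sum_{t=1}^T\gamma^tN_t. \tag{1}$$

**Assumption 2.** *There is $K\in(0,\infty)$ such that $|N_{t+1}|\le K$ almost surely given $S_t=s$, for all $t<T$ and $s\in\mathcal S$.*

Let $\sigma_t^2(s)=\mathbb E[N_{t+1}^2\mid S_t=s]$ and $\bar\sigma=\sup_{t,s}\sigma_t(s)$. We exclude the trivial case $\bar\sigma=0$. The effective horizon and the accumulated variance are

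$$h_T=\sum_{t=1}^T\gamma^{2t},\qquad Q_T=\sum_{t<T}\gamma^{2t+2}\sigma_t^2(S_t)\le\bar\sigma^2h_T .$$

### 2.3 A STATISTIC OF THE TRANSITION KERNEL

**Definition 1.** *For $\alpha\in(0,1)$, let $D_\alpha$ be the supremum of the integers $m$ with the following property. For some $t<T$, there are states $s_1,\dots,s_m$ and disjoint measurable sets $\mathcal I_1,\dots,\mathcal I_m$ such that $P_t(\mathcal I_j|s_j)\ge1-\alpha$ for all $j$. The effective number of states is*

$$D=\inf_{0<\alpha<1}D_\alpha/\sqrt\alpha .$$

Thus $D_\alpha$ is the number of messages that one transition can carry with error probability at most $\alpha$. We always have $D\ge1$, and we assume $D<\infty$.

## 3 MAIN RESULTS

We first state the approximation and the CIs that follow from it. We then bound $D$ in structured models and state the inequality on which the proof rests. Assumptions 1 and 2 are in force throughout.

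### 3.1 GENERAL STATE AND ACTION SPACES

**Theorem 1.** *Let $\Lambda=K(Dh_T)^{1/3}$. For every Markov policy and every $x\ne0$,*

$$\Big|\mathbb P(M_T>x)-\mathbb P\big(\sqrt{Q_T}\,Z>x\big)\Big|\le\frac{C\Lambda}{|x|}. \tag{2}$$

See Appendix B.2 for the proof.

The variable $Q_T$ need not concentrate, and it is generated by the same trajectory as $M_T$. Nevertheless, at scales larger than $\Lambda$, the return is distributed as if its variance were drawn first and an independent Gaussian were drawn afterwards.

**Corollary 1.** *For $\delta\in(0,1)$, the interval*

$$|M_T|\le z_\delta\,\bar\sigma\sqrt{h_T} \tag{3}$$

*holds with probability at least*

$$1-\delta-\frac{CK}{z_\delta\bar\sigma}\left(\frac{D}{\sqrt{h_T}}\right)^{1/3}.$$

Independent fair $\pm1$ rewards show that the multiplier $z_\delta$ cannot be lowered. For a given MDP, the next result identifies the coverage of every half-width $x\gg\Lambda$. It also shows that shifting the centre gains almost nothing, however skewed the transitions are.

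**Corollary 2.** *For every $x>0$:*

1. $\big|\mathbb P(|M_T|\le x)-\mathbb P(\sqrt{Q_T}\,|Z|\le x)\big|\le C\Lambda/x$.
2. $\sup_{c\in\mathbb R}\mathbb P(|M_T-c|\le x)\le\mathbb P(|M_T|\le x)+C\sqrt{\Lambda/x}$.

Both corollaries are proved in Appendix B.3.

### 3.2 LINEAR MARKOV DECISION PROCESSES AND OTHER STRUCTURED MODELS

**Proposition 1.** *The following bounds hold for every Markov policy.*

1. *If $\mathcal S$ is finite, then $D\le|\mathcal S|$.*
2. *If $P(\mathcal I|s,a)=\langle\phi(s,a),\mu(\mathcal I)\rangle$ with $\phi$ and $\mu$ valued in $\mathbb R^d$, then $D\le\sqrt2\,d$.*
3. *If $P(\cdot|s,a)\le\lambda$ for all $(s,a)$ and one finite measure $\lambda$, then $D\le2.6\,\lambda(\mathcal S)$.*
4. *If $P_t(\mathcal I|s)-P_t(\mathcal I|s')\le1-\beta$ for some $\beta\in(0,1]$ and all $t,s,s',\mathcal I$, then $D\le\sqrt{2/\beta}$.*

See Appendix B.4 for the proof.

Suppose that $K/\bar\sigma$ stays bounded. In a linear MDP, the interval (3) then has coverage at least $1-\delta-o(1)$ whenever $d=o(\sqrt{h_T})$. This requires neither a bound on the feature norms nor linearity of the reward. Only part 4 of Proposition 1 is a mixing condition.

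### 3.3 THE TOTAL INNOVATION OF A FUNCTION OF THE STATE

**Theorem 2.** *Let $T<\infty$, and start the chain from any state at any time $t_0\le T$. Let $f_{t_0},\dots,f_T:\mathcal S\to\mathbb R$ be bounded and measurable. Put*

$$F_t=f_t(S_t),\qquad \bar F_t=P_tf_{t+1}(S_t),\qquad \xi_{t+1}=F_{t+1}-\bar F_t .$$

*Then, with sums over $t_0\le t<T$,*

$$\mathbb E\sum_t\gamma^{t+1}|\xi_{t+1}|\le6(Dh_T)^{1/3}\Big(\max_t\|f_t\|_\infty+\mathbb E\sum_t|\bar F_t-F_t|\Big). \tag{4}$$

See Appendix B.1 for the proof.

The Cauchy–Schwarz inequality gives (4) with $\sqrt{h_T}$ in place of $6(Dh_T)^{1/3}$. That version would make Theorem 1 vacuous at the scale of the CI. The improvement comes from running two independent trajectories. When $D$ is small, their values of $f_t$ are often close, and each innovation at such a time pushes the values apart on average.

**Remark 1.** Consider a read-once branching program of width $n$ that reads $T$ independent coins with success probability $p$. Let $f_t$ be its conditional acceptance probability, so that $\bar F_t=F_t$. Let $\Delta_t$ be the difference between the values of $f_{t+1}$ at the two successors of $S_t$. The derivative in $p$ of the acceptance probability is $\sum_t\mathbb E\Delta_t$, and $\mathbb E_t|\xi_{t+1}|=2p(1-p)|\Delta_t|$. By (4) with $\gamma=1$, the derivative has modulus at most $3(nT)^{1/3}/(p(1-p))$.

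Distinguishing $p=\frac12\pm\beta$ with constant advantage, for $\beta\le\frac14$, therefore needs $n=\Omega(\beta^{-3}/T)$. This recovers, with an explicit exponent, the polynomial width bound of Braverman et al. [2021] for $\beta\le T^{-1/3-\epsilon}$.

## 4 SHARPNESS OF THE BOUNDS

The law of $\sqrt{Q_T}Z$ is symmetric. Any asymmetry of $M_T$ is therefore a lower bound on the approximation error.

**Theorem 3.** *For every integer $k\ge1$ there is $c_k>0$ with the following property. Let $\gamma$, $T$, an integer $n$ and a number $x$ satisfy*

$$n\ge h_T^{1/k},\qquad c_k^{-1}(nh_T)^{1/3}\le x\le\sqrt{h_T}.$$

*Then there are an MDP with at most $n$ states and rewards in $\{-1,0,1\}$, and a Markov policy with $K=1$, such that*

$$\mathbb P(M_T>x)-\mathbb P(M_T<-x)\ge c_k\frac{(nh_T)^{1/3}}{x}.$$

See Appendix B.5 for the proof.

In this range, (2) has the correct order in $D$, $h_T$ and $x$ simultaneously. Taking $x=\sqrt{h_T}$ and $k$ large rules out every error bound of the form $\mathrm{poly}(D)\,h_T^{-1/6-\epsilon}$.

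When $D$ reaches the order of $\sqrt{h_T}$, the interval (3) itself can fail. Let $B$ be a standard Brownian motion.

**Proposition 2.** *Fix $z>0$ and $p<\mathbb P(\sup_{u\le1}|B_u|>z)$. There is $C_{z,p}$ such that, whenever $h_T\ge C_{z,p}$, some MDP with at most $C_{z,p}\sqrt{h_T}$ states has a Markov policy with $K=\bar\sigma=1$ and $\mathbb P(|M_T|>z\sqrt{h_T})\ge p$.*

Appendix B.6 gives the proof, which is the classical optional stopping argument. For $z=1.96$, the Brownian probability is about $0.10$.

## 5 EXAMPLES

**Example 1.** Let $\mathcal S=\{-1,0,1\}$, $r(s)=s$ and $S_0=1$. State $0$ is absorbing. From either other state, the chain moves to each of $\pm1$ with probability $\gamma^2/2$, and to $0$ otherwise. Then $V=r$, $K=1$ and $D\le3$.

The absorption time $\zeta$ satisfies $\mathbb P(\zeta>t)=\gamma^{2t}$, and $Q_\infty/h_\infty=\gamma^2(1-\gamma^{2\zeta})$. As $\gamma\to1$, this ratio converges in law to a uniform variable $U$ on $[0,1]$. Hence $M_\infty/\sqrt{h_\infty}$ converges to $\sqrt U Z$. No single Gaussian approximates this return, so the mixture in Theorem 1 is necessary.

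**Example 2.** In the remote estimation model used by Anonymous [2026], the next state is a Gaussian variable clipped to $[-10,10]$. Before clipping, its standard deviation is $2.5$ and its mean lies in $[-10,10]$. The supremum of these Gaussian densities has integral $1+20/(2.5\sqrt{2\pi})<4.2$, and clipping preserves domination. Proposition 1 gives $D\le11$ for every Markov policy and every horizon.

## 6 DISCUSSION ON THE RESULTS

### 6.1 PRACTICAL IMPLICATIONS

The interval (3) uses the same dynamic programming statistics as the Freedman interval, and at level 95% it is shorter by more than a quarter. Its only additional input is a bound on $D$. Unlike a mixing time, such a bound can often be read from the model class before a policy is chosen.

There are two limitations. First, our constants are large and unoptimized, so the Azuma and Freedman intervals remain the usable certificates at moderate horizons. Second, Theorem 3 uses a time-dependent policy. Theorem 1 covers stationary policies, but we do not claim that its rate is optimal for them.

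### 6.2 RELEVANT WORK

**Martingale limit theorems:** Berry–Esseen bounds for martingales assume that $Q_T$ is constant or pay for its distance from a constant [Bolthausen, 1982, Fan et al., 2019]. Gaussian mixtures occur as limits under a nesting condition on the filtrations [Hall and Heyde, 1980, Theorem 3.2]. That condition is generally unavailable when the model or the policy changes with the horizon. Theorem 1 needs neither hypothesis.

**Markov chains:** Recent bounds for martingales driven by a chain assume a spectral gap [Wu et al., 2025, 2026] or uniform ergodicity [Zhang and Xie, 2026]. They also treat vectors, and they obtain faster rates under those assumptions. Limit theorems for inhomogeneous chains use contraction coefficients [Dobrushin, 1956, Arlotto and Steele, 2016], maximal correlation [Peligrad, 2012] or ellipticity [Dolgopyat and Sarig, 2023]. Their Gaussian conclusions fail in Example 1. We know of no earlier bound that holds uniformly over inhomogeneous kernels of a given rank.

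**Sources of the proof ideas:** The decomposition (1) is standard, and the statistics $K$, $\bar\sigma$ and $h_T$ come from the two works cited in Section 1. Playing a second moment against the mean distance between two independent copies is the method by which Paterson et al. [2009] bound the overhang of a stack of blocks. The same cube root appears there. Theorem 2 adapts the method to functions with drift on general state spaces. Our lower bound borrows from Braverman et al. [2021] the idea of evaluating a recursive majority without storing its stack.

## 7 CONCLUSION

The centred return of any Markov policy is close to a Gaussian scale mixture at all scales above $K(Dh_T)^{1/3}$, and this scale is optimal. For bounded $K/\bar\sigma$, normal CIs are therefore asymptotically valid without mixing or stationarity when the effective number of states is $o(\sqrt{h_T})$. They can fail when it has order $\sqrt{h_T}$. In a linear MDP, the feature dimension bounds the effective number of states.

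# Proofs of the Results

## A BACKGROUND

Let $e_t$ be independent fair signs, let $|b_t|\le1$, and let $v^2=\sum_tb_t^2\in(0,\infty)$. We use three classical facts about $G_t=\sum_{j\le t}b_je_j$ and its final value $G$.

- *Berry–Esseen theorem:* $\sup_y|\mathbb P(G>y)-\bar\Phi(y/v)|\le1/v$.
- *Kolmogorov's inequality:* $\mathbb P(\sup_t|G_t|>y)\le v^2/y^2$ for $y>0$.
- *Invariance principle:* $\sup_t|G_t|/v$ converges in law to $\sup_{u\le1}|B_u|$ along any sequence of weights with $v\to\infty$.

We also use the elementary bound

$$\sup_{v>0}\frac{e^{-y^2/(2v^2)}}{v\sqrt{2\pi}}=\frac1{|y|\sqrt{2\pi e}}\le\frac1{2|y|}. \tag{5}$$

The last ingredient is a standard estimate for oscillatory integrals.

**Lemma 1.** *Let $u:(0,\infty)\to\mathbb C$ be twice continuously differentiable and zero for large arguments. Suppose that $|u^{(j)}(\theta)|\le A\theta^{-j}$ for $j=0,1,2$. Then $\left|\int_0^\infty u(\theta)e^{-i\theta x}d\theta\right|\le4A/|x|$ for every real $x\neq0$.*

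*Proof.* Put $\theta_0=1/|x|$. The integral over $(0,\theta_0)$ has modulus at most $A/|x|$. Two integrations by parts bound the rest by

$$\frac{|u(\theta_0)|}{|x|}+\frac{|u'(\theta_0)|}{x^2}+\frac1{x^2}\int_{\theta_0}^\infty|u''|\le\frac{3A}{|x|}.\qquad\square$$

## B PROOFS OF THE MAIN RESULTS

### B.1 PROOF OF THEOREM 2

Let $b=\max_t\|f_t\|_\infty$ and $b'=\mathbb E\sum_t|\bar F_t-F_t|$. By homogeneity, we may assume $b+b'=1$. Fix $\alpha$ with $D_\alpha<\infty$, and put

$$L=(D_\alpha h_T/\sqrt\alpha)^{1/3},\qquad \epsilon=\frac1{2L},\qquad \rho=\frac{\epsilon}{\sqrt\alpha}.$$

Let $m_t(s)=\mathbb E[|\xi_{t+1}|\mid S_t=s]$ and $v_t(s)=\mathbb E[\xi_{t+1}^2\mid S_t=s]^{1/2}$, so that $m_t\le v_t$. Call $s$ *calm* at time $t$ if $v_t(s)\le\epsilon$.

**Step 1: states that are not calm.** Telescoping gives

$$\mathbb E\sum_tv_t(S_t)^2=\sum_t\mathbb E[F_{t+1}^2-\bar F_t^2]\le\mathbb EF_T^2+\mathbb E\sum_t|F_t^2-\bar F_t^2|\le b^2+2bb'\le1 .$$

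A state that is not calm has $m_t\le v_t^2/\epsilon$. Such states therefore contribute at most $1/\epsilon=2L$ to the left side of (4).

**Step 2: the calm states form few classes.** Fix $t$ and write $\bar f=P_tf_{t+1}$. If $s$ is calm, Chebyshev's inequality shows that the set

$$\mathcal I(s)=\{s':|f_{t+1}(s')-\bar f(s)|\le\rho\}$$

has $P_t(\mathcal I(s)|s)\ge1-\alpha$. These sets are disjoint for states whose values of $\bar f$ differ by more than $2\rho$.

A maximal family of calm states with such pairwise differences thus has at most $D_\alpha$ members. By maximality, every calm state has its value of $\bar f$ within $2\rho$ of the value at some member. Assign each calm state to the first such member. This partitions the calm states into at most $D_\alpha$ measurable classes $\mathcal C_{t,j}$, and $\bar f$ varies by at most $4\rho$ on each class. Put

$$a_{t,j}=\mathbb E\big[m_t(S_t)\mathbf 1\{S_t\in\mathcal C_{t,j}\}\big].$$

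**Step 3: two trajectories.** Run an independent copy of the chain from the same start, and mark its variables with primes. Let $Y_t=F_t-F_t'$ and $\bar Y_t=\bar F_t-\bar F_t'$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=(8\rho)^{-1}\mathbf 1_{[-8\rho,8\rho]}$. This function is convex and 1-Lipschitz. Since $Y_{t_0}=0$,

$$\sum_t\mathbb E[\psi(Y_{t+1})-\psi(\bar Y_t)]\le\mathbb E\psi(Y_T)+\mathbb E\sum_t|Y_t-\bar Y_t|\le2b+2b'=2. \tag{6}$$

Condition on $(S_t,S_t')$. Then $Y_{t+1}=\bar Y_t+\xi_{t+1}-\xi'_{t+1}$, and the two innovations are independent and centred. By Jensen's inequality, the conditional mean of $\psi(Y_{t+1})-\psi(\bar Y_t)$ is nonnegative.

Suppose in addition that $S_t$ and $S'_t$ lie in the same class, so that $|\bar Y_t|\le4\rho$. Taylor's formula gives, for every real $y$,

$$\psi(\bar Y_t+y)-\psi(\bar Y_t)-\psi'(\bar Y_t)y\ge\omega(|y|),\qquad \omega(v)=\frac1{8\rho}\int_0^{4\rho}(v-u)_+\,du .$$

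The function $\omega$ is convex and nondecreasing, and $\omega(v)=v^2/(16\rho)$ for $0\le v\le4\rho$. The conditional mean of $|\xi_{t+1}-\xi'_{t+1}|$ is at least $\max\{m_t(S_t),m_t(S_t')\}$, and this maximum is at most $\epsilon\le\rho$. Another application of Jensen's inequality gives

$$\mathbb E[\psi(Y_{t+1})-\psi(\bar Y_t)\mid S_t,S_t']\ge\frac{m_t(S_t)\,m_t(S_t')}{16\rho}.$$

The two trajectories are independent, so (6) yields $\sum_{t,j}a_{t,j}^2\le32\rho$.

**Step 4: summation.** By the Cauchy–Schwarz inequality, the calm states contribute

$$\sum_{t,j}\gamma^{t+1}a_{t,j}\le(32\rho D_\alpha h_T)^{1/2}=(32\epsilon L^3)^{1/2}=4L .$$

The total is at most $6L$. Taking the infimum over $\alpha$ proves (4). $\square$

### B.2 PROOF OF THEOREM 1

We first compare characteristic functions in a complex sector. Cauchy's estimates then control their derivatives, which lets us invert the Fourier transform without losing a logarithm.

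**Lemma 2.** *If $\theta\in\mathbb C$ satisfies $|\arg\theta|\le\pi/6$ and $|\theta|\le1/(512\Lambda)$, then*

$$\big|\mathbb Ee^{i\theta M_T}-\mathbb Ee^{-\theta^2Q_T/2}\big|\le256\Lambda|\theta| .$$

*Proof.* Rescale so that $K=1$. Then $\Lambda^3=Dh_T\ge\gamma^2$, so $\Lambda\ge\gamma$. It suffices to treat finite $T$. Indeed, when $T=\infty$, the partial sums defining $M_T$ and $Q_T$ are uniformly bounded and convergent, and truncation does not increase $\Lambda$.

Put $X_{t+1}=\gamma^{t+1}N_{t+1}$, $\tau_t=\mathbb E_tX_{t+1}^2$ and $\lambda_t=e^{-\theta^2\tau_t/2}$. Since $\operatorname{Re}\theta^2\ge|\theta|^2/2$ and $|\theta|^2\tau_t\le1$,

$$|\lambda_t|\le1-\tfrac18|\theta|^2\tau_t,\qquad |1-\lambda_t|\le\tfrac12|\theta|^2\tau_t. \tag{7}$$

Define the bounded functions

$$f_t(s)=\mathbb E\big[e^{i\theta(X_{t+1}+\dots+X_T)}\mid S_t=s\big].$$

Let $b=\max_t\|f_t\|_\infty$. Since $f_T=1$, we have $b\ge1$. Start the chain at any $(t_0,s)$, and define $F_t$, $\bar F_t$ and $\xi_{t+1}$ as in Theorem 2.

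The Markov property gives $F_t=\mathbb E_t[e^{i\theta X_{t+1}}F_{t+1}]$. We write this as

$$F_t=\lambda_t\bar F_t+\eta_t, \tag{8}$$

where

$$\eta_t=\big(\mathbb E_te^{i\theta X_{t+1}}-\lambda_t\big)\bar F_t+\mathbb E_t\big[(e^{i\theta X_{t+1}}-1)\xi_{t+1}\big].$$

We bound the following three finite quantities in terms of one another:

$$\mathcal E=\mathbb E\sum_t|\eta_t|,\qquad \mathcal B=\mathbb E\sum_t|\theta|^2\tau_t|\bar F_t|,\qquad \mathcal L=\mathbb E\sum_t\gamma^{t+1}|\xi_{t+1}| .$$

First, $|\theta X_{t+1}|\le|\theta|\gamma\le1/512$. Expanding both $\mathbb E_te^{i\theta X_{t+1}}$ and $\lambda_t$ around $1-\theta^2\tau_t/2$ shows that they differ by at most $\gamma|\theta|^3\tau_t$. Also, $|e^{i\theta X_{t+1}}-1|\le2|\theta|\gamma^{t+1}$. Hence

$$\mathcal E\le|\theta|(\Lambda\mathcal B+2\mathcal L). \tag{9}$$

Second, (7), (8) and $|\bar F_t|\le\mathbb E_t|F_{t+1}|$ give

$$\tfrac18|\theta|^2\tau_t|\bar F_t|\le\mathbb E_t|F_{t+1}|-|F_t|+|\eta_t| .$$

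Summing and using $F_T=1$, we obtain

$$\mathcal B\le8(1+\mathcal E). \tag{10}$$

Third, (7), (8) and (10) give $\mathbb E\sum_t|\bar F_t-F_t|\le\mathcal B/2+\mathcal E\le4+5\mathcal E$. Applying Theorem 2 to the real and imaginary parts of $f_t$ yields

$$\mathcal L\le12\Lambda(b+4+5\mathcal E)\le60\Lambda(b+\mathcal E). \tag{11}$$

Substituting (10) and (11) into (9), we find

$$\mathcal E\le128\Lambda|\theta|(b+\mathcal E). \tag{12}$$

Each $\lambda_t$ is a function of $S_t$ and has modulus at most one. Iterating (8) therefore gives

$$\Big|f_{t_0}(s)-\mathbb E\prod_{t_0\le t<T}\lambda_t\Big|=\Big|\mathbb E\sum_t\eta_t\prod_{t_0\le j<t}\lambda_j\Big|\le\mathcal E. \tag{13}$$

Let $\mathcal E^*$ be the supremum of $\mathcal E$ over all starts $(t_0,s)$. It is finite because $T$ and $b$ are finite. By (13), $b\le1+\mathcal E^*$. Then (12) gives

$$\mathcal E^*\le128\Lambda|\theta|(1+2\mathcal E^*)\le128\Lambda|\theta|+\tfrac12\mathcal E^* .$$

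Thus $\mathcal E^*\le256\Lambda|\theta|$, and (13) at $(0,S_0)$ proves the lemma. $\square$

*Proof of Theorem 1.* Put $M=M_T$, $Y=\sqrt{Q_T}Z$ and $\kappa=1024\Lambda$. Since $M$ and $Q_T$ are bounded, the function

$$g(\theta)=\frac{\mathbb Ee^{i\theta M}-\mathbb Ee^{i\theta Y}}{\theta}$$

is entire. For real $\theta\in(0,1/\kappa]$, the disc with centre $\theta$ and radius $\theta/2$ lies in the region of Lemma 2. Cauchy's estimates give

$$|g^{(j)}(\theta)|\le C\Lambda\theta^{-j},\qquad j=0,1,2. \tag{14}$$

Fix a smooth, real, even function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$. Define

$$H(y)=\frac12+\frac1\pi\int_0^1\chi(u)\frac{\sin uy}{u}\,du,$$

$$q(y)=\frac1\pi\int_0^1(1-u)^3\cos(uy)\,du=\frac{6(\cos y-1+y^2/2)}{\pi y^4}.$$

The function $q$ lies between two positive multiples of $(1+y^2)^{-1}$. The derivative $H'$ is an even Schwartz function with integral one, and $H(0)=1/2$. Hence $|\mathbf 1\{y>0\}-H(y)|\le Cq(y)$ for all $y$.

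Write $\tilde M=(M-x)/\kappa$ and $\tilde Y=(Y-x)/\kappa$. Then

$$|\mathbb P(M>x)-\mathbb P(Y>x)|\le|\mathbb EH(\tilde M)-\mathbb EH(\tilde Y)|+C|\mathbb Eq(\tilde M)-\mathbb Eq(\tilde Y)|+C\,\mathbb Eq(\tilde Y).$$

By Fubini's theorem, the two differences on the right equal

$$\frac1\pi\operatorname{Im}\int_0^\infty\chi(\kappa\theta)g(\theta)e^{-i\theta x}d\theta\qquad\text{and}\qquad\frac1\pi\operatorname{Re}\int_0^\infty\kappa\theta(1-\kappa\theta)_+^3\,g(\theta)e^{-i\theta x}d\theta .$$

Both factors $\chi(\kappa\theta)$ and $\kappa\theta(1-\kappa\theta)_+^3$ are twice continuously differentiable and vanish for $\theta\ge1/\kappa$. Their derivatives of order $j\le2$ are bounded by $C\theta^{-j}$. By (14) and Lemma 1, both integrals have modulus at most $C\Lambda/|x|$.

It remains to bound $\mathbb Eq(\tilde Y)$. On $\{y:|y-x|\le|x|/2\}$, the law of $Y$ has a density bounded by $1/|x|$, by (5). This set contributes at most $C\kappa/|x|$. Outside it, $q(\tilde Y)\le C/|\tilde Y|\le C\kappa/|x|$. This proves (2). $\square$

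### B.3 PROOFS OF COROLLARIES 1 AND 2

Apply Theorem 1 to the rewards $r$ and $-r$, and add the two bounds. This proves part 1 of Corollary 2. Taking $x=z_\delta\bar\sigma\sqrt{h_T}$ and using $Q_T\le\bar\sigma^2h_T$ proves Corollary 1.

For part 2 we may assume $\Lambda\le x$. Put $y=\sqrt{\Lambda x}$ and $Y=\sqrt{Q_T}Z$. Enlarge $[c-x,c+x]$ to an interval $(a,b]$ with $|a|,|b|\ge y$ and length at most $2x+6y$. Theorem 1 gives

$$\mathbb P(a<M_T\le b)\le\mathbb P(a<Y\le b)+C\Lambda/y .$$

Given $Q_T$, the variable $Y$ is a centred Gaussian, so centring the interval can only increase its probability. Together with (5), this gives

$$\mathbb P(a<Y\le b)\le\mathbb P(|Y|\le x+3y)\le\mathbb P(|Y|\le x)+3y/x .$$

Part 1 completes the proof. $\square$

### B.4 PROOF OF PROPOSITION 1

Let $s_j$ and $\mathcal I_j$, for $j\le m$, be as in Definition 1.

1. The sets are disjoint and nonempty, so $m\le|\mathcal S|$. Let $\alpha\uparrow1$.
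2. The matrix $[P_t(\mathcal I_j|s_i)]_{i,j}$ has rank at most $d$. For $\alpha<1/2$ it is strictly diagonally dominant, and hence invertible. Thus $m\le d$. Let $\alpha\uparrow1/2$.
3. We have $m(1-\alpha)\le\sum_j\lambda(\mathcal I_j)\le\lambda(\mathcal S)$. Take $\alpha=1/3$.
4. If $m\ge2$, then $P_t(\mathcal I_1|s_1)-P_t(\mathcal I_1|s_2)\ge1-2\alpha$. Hence $D_\alpha=1$ for $\alpha<\beta/2$. Let $\alpha\uparrow\beta/2$. $\square$

### B.5 PROOF OF THEOREM 3

**Machines.** A *machine* has a finite memory with a fixed initial value. At step $t\ge1$ it draws a new memory value and a reward $e_t\in\{-1,0,1\}$. Their joint law depends only on $t$ and the current memory, and $e_t$ has conditional mean zero. Where no rule is specified, the memory stays unchanged and the reward is zero.

A machine with $n_0$ memory values defines an MDP with $3n_0$ states. The state is the pair (memory, last reward), and $r$ returns the second coordinate. There is one action for each transition matrix used, and the policy selects it according to the time. Assumptions 1 and 2 hold with $V_t=r$ and $K=1$, and $M_T=\sum_{t=1}^T\gamma^te_t$.

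We build machines that run for $\ell$ steps and end with a fair sign $O$ in memory. The aim is to correlate $O$ with $G=\sum_{t\le\ell}\gamma^te_t$.

We use one fact about a simple random walk that starts at $0$, stops at $\pm a$, and is observed for $a^2$ rounds. Let $U$ be its final position, $\nu$ its number of moves, and $p=\mathbb P(|U|=a)$. Then $\mathbb E\nu=\mathbb EU^2\ge a^2p$, and also $\mathbb E\nu\ge a^2(1-p)$. Therefore

$$\mathbb E\nu\ge a^2/2. \tag{15}$$

**The base machine.** Run this walk with $a=a_0$, and use its moves as the rewards. In the last step, draw $O$ with conditional mean $U/a_0$. This machine has $2a_0+1$ memory values and length $\ell=a_0^2$. Orthogonality of martingale increments and (15) give

$$\mathbb E[OG]=\frac1{a_0}\,\mathbb E\sum_{t\le\nu}\gamma^t\ge\frac{a_0}2\gamma^\ell,\qquad \mathbb EG^2\le a_0^2 .$$

**Amplification.** Given a machine $(\ell,O,G)$ with $\mathbb E[OG]\ge0$ and an integer $a\ge1$, we build a new machine $(\ell^+,O^+,G^+)$. It runs the stopped walk for $a^2$ rounds, and each move is the output of a fresh run of the old machine. During such a run, the position of the walk is held by the clock and takes no memory.

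Specifically, divide each round into $2a-1$ slots of length $\ell$, indexed by $y=-a+1,\dots,a-1$. Add the memory values $(y,\text{waiting})$ and $(y,\text{moved})$ for $|y|\le a$, and start at $(0,\text{waiting})$. The rules are as follows.

- If the memory is $(y,\text{waiting})$ when slot $y$ begins, run the old machine during that slot. Record its output $O$ as $(y+O,\text{moved})$. This is allowed because the time determines $y$.
- At the end of each round, reset the flag to "waiting".
- At the end of the last round, draw $O^+$ with conditional mean $U/a$, where $U$ is the final position.

The new machine has at most $6a$ additional memory values, and $\ell^+\le2a^3\ell$. Its output is fair because $\mathbb EU=0$.

Consider a round in which the walk moves. Given the past at the start of that round, the time $t\le\ell^+-\ell$ at which the run begins is known. The increments of the position and of the discounted reward then have the law of the centred pair $(O,\gamma^tG)$. Orthogonality across rounds and (15) give

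$$\mathbb E[O^+G^+]=\frac1a\mathbb E[UG^+]\ge\frac a2\,\gamma^{\ell^+-\ell}\,\mathbb E[OG],\qquad \mathbb E(G^+)^2\le a^2\,\mathbb EG^2 .$$

**Choice of parameters.** Write $h=h_T$. The hypotheses imply $h/n^2\ge c_k^{-6}$ and $n\ge c_k^{-6/k}$. By taking $c_k$ small, we may therefore assume that $n$, $h/n^2$ and $x/(nh)^{1/3}$ exceed any prescribed constants depending on $k$.

We have $h\le T$ and $\gamma^{-2}\le1+1/h$. The second inequality gives $\gamma^{2t}\ge1/e$ for $t\le h$.

Start from the base machine and amplify $k$ times, with

$$a_0=\lfloor n/12\rfloor,\qquad a=\Big\lfloor\tfrac12(h/n^2)^{1/(3k)}\Big\rfloor,\qquad A=a_0a^k .$$

Since $1\le a\le n^{1/3}$, the number of memory values is at most $2a_0+1+6ka\le n/3$. The length satisfies $\ell\le a_0^2(2a^3)^k\le h/2$. Moreover,

$$\frac{(nh)^{1/3}}{24\cdot4^k}\le A\le(nh)^{1/3},\qquad \mathbb E[OG]\ge2^{-k-2}A,\qquad \mathbb EG^2\le A^2. \tag{16}$$

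**The final phase.** For the next $\lfloor x^2/2\rfloor$ steps, emit fair signs if $O=1$ and zeros otherwise. Emit zeros afterwards. All nonzero rewards occur by time $h\le T$. Hence

$$M_T=G+\mathbf 1\{O=1\}\,G',$$

where $G'$ is a weighted sum of fair signs, independent of $(O,G)$. Its standard deviation $v$ lies in $[x/4,x]$.

Apply the Berry–Esseen theorem to $G'$ and Chebyshev's inequality to $G$. This gives

$$\mathbb P(M_T>x)-\mathbb P(M_T<-x)\ge\mathbb E\Big[\mathbf 1\{O=1\}\Big(\bar\Phi\Big(\frac{x-G}v\Big)-\bar\Phi\Big(\frac{x+G}v\Big)\Big)\Big]-\frac2v-\frac{A^2}{x^2}.$$

By Taylor's formula, the difference of Gaussian tails is at least $2\Phi'(x/v)G/v-G^2/v^2$. Since $\mathbb EG=0$, we have $2\,\mathbb E[\mathbf 1\{O=1\}G]=\mathbb E[OG]$. By (16), the right side above is therefore at least

$$\frac Ax\Big(2^{-k-2}\Phi'(4)-\frac{17A}{x}-\frac8A\Big).$$

For small $c_k$, both $A/x$ and $1/A$ are small enough that the bracket is at least $2^{-k-3}\Phi'(4)$. The lower bound on $A$ in (16) completes the proof. $\square$

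### B.6 PROOF OF PROPOSITION 2

Write $h=h_T$ and assume $h\ge1$. Then $\gamma\ge1/2$, and

$$\sum_{t=1}^T\gamma^t=\frac{1+\gamma}{\gamma(1+\gamma^T)}\,h\le3h .$$

Choose $\epsilon>0$ and then an integer $m$ such that

$$\mathbb P\Big(\sup_{u\le1}|B_u|>z+2\epsilon\Big)-\frac3{m\epsilon^2}>p .$$

Let $b_t=\lfloor m\gamma^t\rfloor/m$. Since $0\le\gamma^t-b_t\le\min\{\gamma^t,1/m\}$, we have $\sum_{t\le T}(\gamma^t-b_t)^2\le3h/m$.

Take independent fair signs $e_t$, and put $G_t=\sum_{j\le t}\gamma^je_j$ and $\tilde G_t=\sum_{j\le t}b_je_j$. Consider the machine that stores $\tilde G_t$, emits $e_t$ until $|\tilde G_t|$ first exceeds $(z+\epsilon)\sqrt h$, and emits zeros afterwards. Its memory values are multiples of $1/m$, so there are $O(m(z+\epsilon)\sqrt h+m)$ of them. The associated MDP has $K=\bar\sigma=1$.

By Kolmogorov's inequality, $\sup_{t\le T}|G_t-\tilde G_t|\le\epsilon\sqrt h$ outside an event of probability at most $3/(m\epsilon^2)$. If this bound holds and $\sup_{t\le T}|G_t|>(z+2\epsilon)\sqrt h$, then the machine stops by time $T$ with $|M_T|>z\sqrt h$. By the invariance principle, both events hold with probability at least $p$ for all sufficiently large $h$. $\square$
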